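# A Fair-Coin Proof of the Optimal Parameters for Randomized Multiple Dummies

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Single to Randomized Multiple Dummies (S2M) scheme of Sei and Ohsuga, also called subset selection, each participant reports $s$ of $F\ge2$ categories, and a coin with head probability $p$ decides whether the true category is among them. Their main theorem gives the pair $(s,p)$ that minimizes the expected mean squared error of the unbiased S2M reconstruction under $\epsilon$-differential privacy, $\epsilon>0$. Its rounding of $s$ is not always correct, and the correct rounding is known. In this paper, we give a short, self-contained proof of the corrected theorem that optimizes both parameters and uses no calculus. We show that once the privacy budget is exhausted, the error depends on the parameters only through $p(1-p)$. The best subset size is therefore the one that makes the coin closest to fair.**

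***Index Terms*—mobile crowdsensing, local differential privacy, subset selection.**

## I. INTRODUCTION

Mobile crowdsensing lets an aggregator learn the distribution of an attribute, such as location or noise level, from many phones. When the aggregator is untrusted, each phone must disguise its value before sending it. The disguise costs accuracy, so its parameters should be chosen with care.

In the S2M scheme of Sei and Ohsuga [1], a participant sends a set of $s$ out of $F$ categories, which contains the true category with probability $p$. Their main result [1, Theorem V.1] states that the expected mean squared error (MSE) under $\epsilon$-differential privacy is minimized by

$$s=\max\left(\left\lfloor\frac{F}{1+e^\epsilon}\right\rfloor,1\right),\qquad p=\frac{e^\epsilon s}{F-s+e^\epsilon s}.\tag{1}$$

As printed, this statement is false for some $F$ and $\epsilon$, because rounding up can be strictly better (see Section VI). We prove the theorem with the correct rounding and determine exactly when (1) is right. The corrected choice of $s$ is already known [2], [3], [4]. Our contribution is the proof.

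The proof rests on two observations. First, all reports have the same Euclidean length, so the expected MSE is a decreasing function of one simple quantity $G$. Second, $G$ is the variance $p(1-p)$ of the coin times a factor that depends only on the privacy level attained. After the budget is spent, it remains only to bring $p$ as near to $1/2$ as possible.

We also give a short proof of a stronger statement whose non-interactive form is known. Among private protocols in the sense of Section V-B, no unbiased reconstruction has a smaller worst-case expected MSE than optimized S2M. The main proof does not depend on this statement.

Section II fixes the models, and Section III reviews earlier proofs. Section IV recalls the scheme. Section V contains the theorems and the whole of the main proof. Section VI gives counterexamples to (1), Section VII discusses the argument and its scope, and Section VIII concludes.

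## II. MODELS

### A. Application and Attack Model

There are $N\ge1$ participants and a set $K=\{1,\dots,F\}$ of $F\ge2$ categories. Participant $u$ has a fixed true category $t_u$, and $x_i$ is the number of participants with $t_u=i$. The participants randomize their values independently. The aggregator sees every report and outputs an estimate $\widehat x$ of $x=(x_1,\dots,x_F)$. Because it may collude with other participants, each report must be private on its own.

### B. Privacy Metric

We fix $\epsilon>0$ and write $\lambda=e^\epsilon>1$.

**DEFINITION II.1** (local privacy [5])**.** *A mechanism $\mathcal A$ satisfies $\epsilon$-differential privacy if $P(\mathcal A(t)=y)\le\lambda P(\mathcal A(t')=y)$ for all $t,t'\in K$ and all outputs $y$.*

### C. Utility Metric

**DEFINITION II.2** (MSE)**.** *With $\|\cdot\|$ denoting the Euclidean norm,*

$$MSE=\frac{\|\widehat x-x\|^2}{FN^2}.\tag{2}$$

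### D. Problem

**PROBLEM II.3.** *Among the parameters $(s,p)$ for which S2M satisfies $\epsilon$-differential privacy, find all that minimize $E[MSE]$.*

## III. RELATED WORK

Sei and Ohsuga [1] obtain the expected MSE from a multiple binomial sum. They differentiate it in $p$, split into two cases, and differentiate in $s$ in each case. This finds the optimum over real $s$, which they round down without comparing the two neighboring integers.

The same mechanism was introduced independently by Wang et al. [2] and by Ye and Barg [3]. Both set $p$ to the value in (1) from the start and show that the best size is the floor or the ceiling of $F/(1+e^\epsilon)$. Ye and Barg do so by expanding the risk and differentiating it.

The closest work, and the simplest exact treatment known to us, is that of Park, Nam, and Lee [4]. They also fix $p$ in advance. They derive a risk formula (Theorem 3.3), prove a criterion for comparing any two sizes (Lemma 3.8), and use the monotonicity of the resulting thresholds to identify the best size (Proposition 3.7). The rounding test in our Theorem V.2 is theirs.

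Several studies prove optimality over larger classes, which also settles the choice of $p$. Chai and Nayak [6] treat linear unbiased estimators by an eigenvalue analysis. Park et al. [4, Theorem 3.9] treat all unbiased estimators for i.i.d. data, relying on the asymptotic lower bound of Ye and Barg [7]. Pan [8] treats fixed datasets through Fisher information, symmetrization, and differentiation in the subset size.

Two ideas in our main proof have precedents. Computing a variance from the constant length of a report is standard in private mean estimation on the sphere [9], [10]. The value $p=1/2$ appears as the optimum for unary encoding and local hashing in [11]. We have not seen the factorization (7) below used to determine the subset size.

## IV. THE S2M METHOD

Table I lists the notation.

**TABLE I. SYMBOLS**

| Symbol | Meaning |
|---|---|
| $s$ | Size of a report, $1\le s\le F-1$ |
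| $p$ | Probability that the true category is reported |
| $q$ | Probability that a given other category is reported |
| $a$ | $s/F$ |
| $\mathbf 1$ | All-ones vector in $\mathbb R^F$ |
| $e_t$ | $t$th standard basis vector |
| $b_t$ | $e_t-\mathbf 1/F$, so that $\lVert b_t\rVert^2=(F-1)/F$ |

### A. The Anonymization Algorithm

Participant $u$ tosses a coin with head probability $p$. On heads, the report $R_u$ is a uniformly random $s$-subset of $K$ that contains $t_u$. On tails, it is a uniformly random $s$-subset that avoids $t_u$.

Every report has $s$ elements, so $p+(F-1)q=s$. Hence

$$p-q=\frac{F}{F-1}(p-a).\tag{3}$$

### B. The Reconstruction Algorithm

Let $z_u\in\{0,1\}^F$ be the indicator vector of $R_u$. Its mean is $q\mathbf 1+(p-q)e_{t_u}$. The aggregator outputs the unbiased estimate

$$\widehat x=\sum_{u=1}^N\frac{z_u-q\mathbf 1}{p-q},$$

which is [1, Eq. (9)]. It is defined exactly when $p\ne a$, and we assume this throughout.

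## V. PARAMETER DETERMINATION

### A. Optimized parameters for MSE

*1) Constraints of $p$ and $s$:* Given the true category $t$, an $s$-subset $R$ is reported with probability $p/\binom{F-1}{s-1}$ if $t\in R$, and with probability $(1-p)/\binom{F-1}{s}$ otherwise. Both cases occur for every $R$. Thus $\epsilon$-differential privacy holds if and only if $0<p<1$ and the ratio of these probabilities satisfies

$$\frac1\lambda\le r\le\lambda,\qquad\text{where}\quad r=\frac{p(1-a)}{(1-p)a}.\tag{4}$$

*2) Expected MSE:* Consider the centered report $v_u=z_u-a\mathbf 1$. Whatever set is sent,

$$\|v_u\|^2=s(1-a)^2+(F-s)a^2=Fa(1-a).$$

Since $a=q+(p-q)/F$, its mean is $(p-q)b_{t_u}$. The error $\widehat x-x$ is the sum of the independent vectors $(v_u-E[v_u])/(p-q)$. Their variances add, so

$$E\|\widehat x-x\|^2=N\left(\frac{Fa(1-a)}{(p-q)^2}-\frac{F-1}{F}\right).\tag{5}$$

By (2) and (3), for every dataset,

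$$E[MSE]=\frac{F-1}{NF^2}\left(\frac{F-1}{G}-1\right),\qquad\text{where}\quad G=\frac{(p-a)^2}{a(1-a)}.\tag{6}$$

Minimizing the expected MSE therefore means maximizing $G$.

*3) Optimized parameters:* The numerator and the denominator of $r$ differ by $p-a$, and their product is $p(1-p)a(1-a)$. Hence $(r-1)^2/r=(p-a)^2/\bigl(p(1-p)a(1-a)\bigr)$, that is,

$$G=p(1-p)\cdot\frac{(r-1)^2}{r}.\tag{7}$$

Let $p_s$ be the value of $p$ at which $r=\lambda$:

$$p_s=\frac{\lambda s}{F-s+\lambda s}.\tag{8}$$

**Theorem V.1.** *Let $F\ge2$ and $\epsilon>0$. Among all pairs $(s,p)$ with $s\in\{1,\dots,F-1\}$ and $p\ne s/F$ that satisfy $\epsilon$-differential privacy, the expected MSE of S2M is minimized exactly by*

- *the pairs $(s,p_s)$ for which $p_s$ is nearest to $1/2$, and*
- *their complements $(F-s,\,1-p_s)$.*

*Every size $s$ for which $p_s$ is nearest to $1/2$ is the floor or the ceiling of $F/(1+e^\epsilon)$.*

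*Proof.* Replacing $(s,p)$ by $(F-s,1-p)$ preserves $G$ and inverts $r$, so we may assume $p>a$. For fixed $s$, both $G$ and $r$ then increase strictly with $p$, so the unique best choice allowed by (4) is $p=p_s$. By (7),

$$G=p_s(1-p_s)\,\frac{(\lambda-1)^2}{\lambda},$$

which is largest exactly when $p_s$ is nearest to $1/2$.

Finally, the odds of $p_s$ are $\lambda s/(F-s)$. As $s$ runs through the real interval $[0,F]$, the value $p_s$ therefore increases strictly from $0$ to $1$, and it equals $1/2$ at $s=F/(1+\lambda)$. So the best integer is the floor or the ceiling of this point. It is never $0$ or $F$, where $p_s$ is farthest from $1/2$. □

The choice between the two integers can be made explicit.

**Theorem V.2.** *Let $F\ge2$, $\epsilon>0$, and $m=\lfloor F/(1+e^\epsilon)\rfloor$. The pair $(m,p_m)$ is optimal if and only if*

$$e^{2\epsilon}m(m+1)\ge(F-m)(F-m-1).\tag{9}$$

*Otherwise $(m+1,p_{m+1})$ is optimal. In particular, (1) always satisfies $\epsilon$-differential privacy, and it is optimal exactly when $m=0$ or (9) holds.*

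*Proof.* We have $p_m\le1/2<p_{m+1}$. So $p_m$ is at least as near to $1/2$ as $p_{m+1}$ if and only if $p_m+p_{m+1}\ge1$. This is the same as $p_mp_{m+1}\ge(1-p_m)(1-p_{m+1})$, which is (9) by (8). If $m=0$, then (9) fails and the optimal size is $1$, as in (1). Privacy follows from (4), because $r=\lambda$. □

If $s$ is treated as a real number in (4) and (6), the proof of Theorem V.1 gives $s=F/(1+e^\epsilon)$ and $p=1/2$, together with the complementary pair. These are the two solutions (36) and (37) in Appendix A of [1].

### B. Optimality among unbiased protocols

Let $G^*$ be the largest value of $G$ in Theorem V.1, and let $E^*$ be the corresponding value of (6).

Consider any protocol in which the aggregator's view $Y$ takes countably many values. We call it *$\epsilon$-private* if there are nonnegative functions $g_u$ such that

$$P(Y=y\mid t_1,\dots,t_N)=\prod_{u=1}^N g_u(y,t_u),\qquad g_u(y,t)\le\lambda g_u(y,t')\tag{10}$$

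for all $u,y,t,t'$. This covers independent reports from any discrete mechanisms satisfying Definition II.1. It also covers the case in which each participant's mechanism is chosen after seeing the earlier reports.

**Theorem V.3.** *For an $\epsilon$-private protocol, let $\widehat x(Y)\in\mathbb R^F$ be unbiased for $x$ on every dataset $(t_1,\dots,t_N)$. Then its expected MSE, averaged over the $F^N$ datasets, is at least $E^*$. Optimized S2M attains $E^*$ on every dataset.*

Appendix A gives the proof. For non-interactive protocols with a common mechanism, results of this kind appear in [4], [6], [8].

## VI. EVALUATION

Table II evaluates (6) in two cases where (1) is not optimal. The first is exact and can be checked by hand. The second is one of the experimental settings of [1], with values rounded to three decimals. All four parameter pairs have $r=\lambda$.

**TABLE II. ROUNDING DOWN VERSUS THE OPTIMUM**

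| $F$ | $e^\epsilon$ | Rule | $s$ | $p$ | $N\cdot E[MSE]$ |
|---|---|---|---|---|---|
| 4 | $3/2$ | Eq. (1) | 1 | $1/3$ | $15$ |
| 4 | $3/2$ | Theorem V.1 | 2 | $3/5$ | $111/8$ |
| 10 | $e$ | Eq. (1) | 2 | $0.405$ | $3.006$ |
| 10 | $e$ | Theorem V.1 | 3 | $0.538$ | $2.910$ |

In both cases, the larger set gives the fairer coin and hence the smaller error.

## VII. DISCUSSION

### A. Comparison with earlier proofs

Earlier proofs substitute (8) into the error and then study a rational function of $s$, either by differentiation [1], [3], [8] or by a comparison lemma [4]. Identity (7) makes that study unnecessary. In terms of $p_s$, the objective is the parabola $p_s(1-p_s)$. Its vertex gives the location $F/(1+e^\epsilon)$, and its symmetry gives the exact rounding. In addition, the constant length of the reports replaces the expansion of the risk, and no general lower bound is needed to exclude other values of $p$.

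### B. Other estimators and metrics

Like the derivation in [1], Theorems V.1 and V.2 concern the unbiased S2M reconstruction. We make no claim about biased reconstructions, such as the Bayesian variant S2Mb. We also do not treat the separate assertion on Jensen–Shannon divergence in [1, Theorem V.3]. S2M can output negative counts, for which that divergence is undefined.

## VIII. CONCLUSION

Under a tight privacy constraint, the expected MSE of S2M is a decreasing function of the variance of the participant's coin. This fact gives the optimal parameters, with the correct rounding, in a few lines. The resulting rule is to spend the whole privacy budget and then choose the subset size that makes the coin closest to fair.

## APPENDIX A
## PROOF OF THEOREM V.3

The argument combines three known ideas: the decomposition into two-valued columns [12], the product form of interactive transcripts (see, e.g., [13]), and the Cauchy–Schwarz step of the Cramér–Rao bound. We apply the last in posterior coordinates, as in [14].

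*Proof.* Draw $t_1,\dots,t_N$ independently and uniformly from $K$. We may assume that the averaged MSE is finite. By (10), given $Y=y$, the $t_u$ are independent, and the law $\pi_u$ of $t_u$ is proportional to $g_u(y,\cdot)$. Put $\mu_u=E[b_{t_u}\mid Y]=\pi_u-\mathbf 1/F$.

By (10), a positive multiple of $\pi_u$ lies in the cube $[1,\lambda]^F$. Hence $\pi_u$ is a convex combination of the corners of this cube, each normalized to have sum $1$. A corner with $j$ entries equal to $\lambda$ normalizes to the law that spreads mass $p_j$ evenly over those entries and mass $1-p_j$ evenly over the rest. For $j\in\{0,F\}$, this law is $\mathbf 1/F$. Otherwise, with $a=j/F$, its squared distance from $\mathbf 1/F$ is

$$(p_j-a)^2\left(\frac1j+\frac1{F-j}\right)=\frac{(p_j-a)^2}{Fa(1-a)}\le\frac{G^*}{F}.$$

By convexity, $\|\mu_u\|^2\le G^*/F$.

Now put

$$X=\sum_u b_{t_u}=x-\frac NF\mathbf 1,\qquad \widehat X=\widehat x-\frac NF\mathbf 1,\qquad M=\sum_u\mu_u=E[X\mid Y].$$

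For $u\ne v$, conditional independence gives $E\langle\mu_u,\mu_v\rangle=E\langle b_{t_u},b_{t_v}\rangle=0$. Therefore

$$E\|M\|^2\le\frac{NG^*}{F},\qquad E\|X\|^2=\frac{N(F-1)}{F}.$$

Because $\widehat X$ is a function of $Y$ and is unbiased for $X$ on every dataset,

$$E\langle\widehat X,M\rangle=E\langle\widehat X,X\rangle=E\|X\|^2.$$

The Cauchy–Schwarz inequality then gives $E\|\widehat X\|^2\ge N(F-1)^2/(FG^*)$. Consequently,

$$E\|\widehat x-x\|^2=E\|\widehat X\|^2-E\|X\|^2\ge\frac{N(F-1)}{F}\left(\frac{F-1}{G^*}-1\right).$$

Dividing by $FN^2$ yields $E^*$. By (6), optimized S2M attains this value on every dataset. □
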